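# The Price of Convexifying Graph Neural Networks with Bounded Taps on Normalized Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) provide distributed controllers for robotic swarms. Convexified GNNs make them suitable for online retraining by embedding them in a ball of a kernel space, but the known radius grows exponentially with the filter order $K$. This paper determines how small such a model can be. Consider scalar-output GNNs with a fixed architecture of $L$ layers and $W$ filters, bounded taps, and a nonlinear Lipschitz activation vanishing at zero. Let the shift operator be symmetric, and let both it and the signal have norm at most one. We prove that the smallest linear model approximating all these GNNs uniformly, within a small constant error, has

$$\exp\Big(\big(\tfrac{2}{3\pi^2}+o(1)\big)\,W\,(3L^2-3L+1)\,\ln^3K\Big)$$

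parameters. The smallest squared kernel radius obeys the same formula. The upper bound serves all these graphs at once, whereas the lower bound holds on a single polynomial-size graph with signed weights. Finally, for one layer on an unweighted ring of more than $2K$ robots, we prove the same law with the constant $3/(8\pi^2)$.

## 1 Introduction

The communication graph of a swarm changes as its robots move, so a learned controller may have to be retrained during its mission. Online algorithms typically need convex problems, which GNNs do not supply. [Cohen and Agmon, 2021] therefore introduced Convexified GNNs (Cx-GNNs), replacing a graph perceptron by a linear predictor in a Reproducing Kernel Hilbert Space (RKHS). For $m$ samples, their Theorem 1 bounds the excess risk at layer $\ell$ in proportion to $\tilde B_\ell/\sqrt m$, where

$$\tilde B_\ell=\sum_i F_\ell\, C_\sigma\Big(R_\ell F_{\ell-1}\sum_{k=0}^K\lambda_i^k\Big).$$

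Here the $\lambda_i$ are the eigenvalues of the shift operator, $F_\ell$ counts features and $R_\ell$ bounds the taps. For the sine activation of their convex models, $C_\sigma$ grows at least exponentially [Zhang et al., 2017]. One eigenvalue equal to $1$ thus makes the radius at least exponential in $K$.

We ask how much of this cost a better kernel could remove. For symmetric shifts of norm at most one, unit-norm signals, bounded taps and a fixed architecture, the cost drops to $\exp(\Theta(\ln^3K))$, and no further. Theorem 1 gives the leading constant at every fixed depth and width. It is the same for all nonlinear Lipschitz activations with $\sigma(0)=0$, including sine, tanh and ReLU. It is attained by listing a net of GNNs and using them as features. Hence, to first order in the exponent, no kernel improves on enumeration.

The main step is a graph on which a deep GNN exactly computes one large perceptron. Every filter in every layer contributes independent weights to it, at nearly the finest precision that the other layers can amplify. This graph has signed weights and self-loops, which the model of [Cohen and Agmon, 2021] permits. For the sine activation, we also obtain lower bounds on sample size and on convex models that are nonlinear in their parameters (Theorem 2). For one layer, we find the exact constant on an ordinary ring (Theorem 3).

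## 2 Related Work

[Zhang et al., 2017] convexify convolutional networks through an RKHS and a nuclear norm constraint. [Cohen and Agmon, 2021] carry this method over to graph filters, and [Cohen et al., 2026] to message-passing networks. These works bound the cost of particular relaxations from above, whereas we optimize over all feature maps. They train deep models one layer at a time, and each such stage corresponds to our case $L=1$. For $L>1$, we study a single convex model of the whole network. [Martirosyan et al., 2026] give order-dependent generalization bounds for the non-convex class itself.

[Ben-David et al., 2002] and [Kamath et al., 2020] study the dimension and norm needed to linearize a class. [Yehudai and Shamir, 2019] and [Kamath et al., 2020] obtain bounds exponential in the input dimension for a single neuron. These do not transfer to the $K+1$ shifted signals seen by a node, which are strongly dependent. Indeed, responses of symmetric systems have polylogarithmic effective dimension [Hazan et al., 2017], which already suggests a quasi-polynomial upper bound.

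We borrow several tools. Using a cover as a feature map, and applying the representer theorem to orthogonal targets, are standard (see [Kamath et al., 2020]). Passing from rank to norm through John's theorem follows [Linial et al., 2007]. Our Lemma 5 is a Fourier discrepancy argument, in the spirit of the one for low-dimensional halfspaces in [Hatami et al., 2020].

Log-cubed laws are known for Laplace transforms and smooth Gaussian processes [Gao et al., 2010; Aurzada et al., 2013]. [Letwin and Sawhney, 2026] find the constant $2/(3\pi^2)$ in a small-ball problem for random polynomials. Our Lemmas 1 and 2 are finite-degree, weighted estimates of this kind, and Lemma 1 uses the coefficient rounding of [Kolmogorov and Tikhomirov, 1959]. Our contribution is to show that a convexification must pay for this entire entropy, simultaneously in all filters of a deep network.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $T=\ln K$. Throughout, $K$ is sufficiently large, and implied constants may depend on the architecture, the tap bound, the activation and the error. The largest number $2^k\le x$ with $k\in\mathbb Z$ is $\lfloor x\rfloor_2$. For a finitely supported signed measure $\mu$, we write $\mu(h)=\int h\,d\mu$, and $\|\mu\|$ is its total variation.

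## 3 GNNs - Background

A graph shift operator (GSO) $\mathcal S\in\mathbb R^{n\times n}$ describes a weighted graph. Given a signal $\mathcal X_0=\mathcal X\in\mathbb R^{n\times F_0}$, a GNN computes

$$\mathcal X_\ell=\sigma\Big(\sum_{k=0}^K\mathcal S^k\mathcal X_{\ell-1}H_{\ell k}\Big),\qquad H_{\ell k}\in\mathbb R^{F_{\ell-1}\times F_\ell},\quad \ell\in[L].\tag{1}$$

We fix $L$, the widths with $F_L=1$, and $R>0$. The entries of the matrices $H_\ell(\lambda)=\sum_kH_{\ell k}\lambda^k$ are the $W=\sum_\ell F_{\ell-1}F_\ell$ *filters*. Each belongs to

$$\mathcal P=\Big\{\sum_{k=0}^Kh_k\lambda^k:\ |h_k|\le R\Big\}.$$

The activation $\sigma$ is Lipschitz, is not linear, and satisfies $\sigma(0)=0$.

An *example* is a triple $\xi=(\mathcal S,\mathcal X,i)$, where $n$ is arbitrary, $\mathcal S$ is symmetric, $\|\mathcal S\|_2\le1$, $\|\mathcal X\|_F\le1$ and $i\in[n]$. The output is $\Phi_H(\xi)=[\mathcal X_L]_i$. These assumptions apply throughout the paper.

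### 3.1 The Size of a Convexification

An *$\epsilon$-convexification* consists of a feature map $\varphi$ into a Hilbert space and a vector $A_H$ for each GNN, such that

$$|\langle A_H,\varphi(\xi)\rangle-\Phi_H(\xi)|\le\epsilon\qquad\text{for all }H,\xi.\tag{2}$$

Let $p_\epsilon$ be the least possible dimension. Let $B_\epsilon$ be the infimum of the radii $B$ for which (2) holds with $\|\varphi(\xi)\|\le1$ and $\|A_H\|\le B$, in any dimension.

A lower bound on $p_\epsilon$ applies under every regularizer. It also applies, less one, to Half-Convex GNNs with a frozen non-convex part, since that part is one more feature. A lower bound on $B_\epsilon$ applies to nuclear norm balls, which lie in Frobenius balls of the same radius.

## 4 The Price of Convexification

Our goal is to show that $\ln p_\epsilon$ and $2\ln B_\epsilon$ are asymptotic to

$$\Gamma=\frac{2}{3\pi^2}\,W(3L^2-3L+1)\,T^3.$$

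Section 4.1 measures the information in one filter. Section 4.2 realizes layered circuits by a single GSO, and Section 4.3 builds a circuit that reads all filters. Section 4.4 completes the proof.

### 4.1 Linear Graph Filters

We parametrize frequencies by $\lambda=\tanh(u/2)$. For fixed $0<\alpha\le1$ and $0\le E=O(T)$, put

$$V(u)=\alpha|u|+E,\qquad \mathcal I(V)=\frac1{\pi^2}\int_{-T}^TV(u)^2\,du.$$

The choice $\alpha=1$, $E=(L-1)T$ gives $\mathcal I(V)=\Gamma/W$.

**Lemma 1.** *There is $\mathcal N\subseteq\mathcal P$ with $\ln|\mathcal N|\le\mathcal I(V)+O(T^{11/4})$ such that every $h\in\mathcal P$ has some $h'\in\mathcal N$ satisfying*

$$|h(\lambda)-h'(\lambda)|\le T^{-1}e^{-E}(1-|\lambda|+1/K)^{\alpha-1}\qquad\text{on }[-1,1].$$

*Proof.* In this proof only, substitute $\lambda=(1+1/K)\tanh(u/2)$, and set $G(u)=h(\lambda)$. The interval $[-1,1]$ becomes $|u|\le\ln(2K+1)$. Since $1-|\lambda|+1/K\le4e^{-|u|}$, it suffices to encode $G(u)$ to accuracy $e^{|u|-V(u)}/(4T)$ and keep one filter per code.

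As a polynomial in $\tanh(u/2)$, $G$ has coefficients bounded by $eR$. For $u=x+\mathrm iy$,

$$1-|\tanh(u/2)|^2=\frac{2\cos y}{\cosh x+\cos y}.$$

Hence $|G(u)|=O(\min\{K,Te^{|x|}\})$ on the strip $|y|\le y_0:=\pi/2-1/T$.

Cover the range of $u$ by $O(T^{1/4})$ consecutive intervals of length $\Delta=T^{3/4}$. Fix one of them, $\Omega$, with center $u_0$. Extend it by $\delta=\sqrt{E+3T}$ on each side to an interval $\Omega'$ of length $\Pi=\Delta+2\delta$. Define

$$\chi(u)=\frac1{\sqrt\pi}\int_{\Omega'}e^{-(u-t)^2}dt,\qquad \tilde G(u)=\sum_{k\in\mathbb Z}(G\chi)(u+k\Pi).$$

The translates of $\chi$ sum to one, and $1-\chi\le e^{-\delta^2}$ on $\Omega$. Thus, on $\Omega$,

$$|G-\tilde G|=O(Ke^{-\delta^2})\le\eta:=e^{|u_0|-V(u_0)-\Delta}.$$

The function $\tilde G$ is $\Pi$-periodic and analytic on the strip, and $|\chi(x+\mathrm iy)|\le e^{y^2}\chi(x)$. For $x\in\Omega'$, the terms with $|k|\le1$ are at most $e^{|u_0|+O(\Delta)}$, and the others total $O(Ke^{-\Pi^2})$. Shifting the contour therefore bounds the Fourier coefficients of $\tilde G$ by

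$$|c_k|\le\eta\exp(V_0-2\pi y_0|k|/\Pi),\qquad 0\le V_0=V(u_0)+O(\Delta).$$

Note that $c_{-k}=\overline{c_k}$. For $0\le k\le\Pi V_0/(2\pi y_0)$, round the real and imaginary parts of $c_k$ to multiples of $\eta$. The higher frequencies total $O(\Pi\eta)$. Two filters with the same code thus differ on $\Omega$ by $O(\Pi T\eta)$, which is below the required accuracy.

Each rounded number takes at most $4\exp(V_0-2\pi y_0k/\Pi)$ values. The logarithm of the number of codes for $\Omega$ is therefore at most

$$\frac{\Pi V_0^2}{2\pi y_0}+O(\Pi T)=\frac1{\pi^2}\int_\Omega V^2+O(T^{5/2}).$$

Summing over the intervals, whose union exceeds $[-T,T]$ by length $O(\Delta)$, proves the claim. ∎

For the converse, we need many filters with prescribed values at a few frequencies. These values will later route signals between features. Put

$$r=\lfloor K/(W+2)\rfloor,\qquad t_a=\frac a{W+1},\qquad\omega_a=t_a^{1/r}\qquad(0\le a\le W+1).$$

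Let $\Lambda_0,\dots,\Lambda_{W+1}$ be the Lagrange polynomials of the points $t_a$. For $a\in[W]$, define

$$\pi_a(\lambda)=cK\,\Lambda_a(\lambda^r)\,\frac{\sum_{k<r}\lambda^k}{\sum_{k<r}\omega_a^k}.$$

This polynomial has degree at most $K$ and is divisible by $\lambda^r$. Its denominator is at least $rt_a$, so its taps are bounded by $R/2$ for a small constant $c>0$. It equals $cK$ at $\omega_a$ and vanishes at every other $\omega_{a'}$, including $\omega_{W+1}=1$.

Next, for $g\in\ell^2$, consider the power series $(1-\lambda^2)^{-1/2}\sum_kg_k\lambda^k$. Since $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$, Cauchy–Schwarz bounds its $k$th coefficient by $\|g\|\sqrt{1+\ln(k+1)}$. Let $h_g$ be its truncation to degrees below $r$, multiplied by $\Lambda_0(\lambda^r)$. Then $h_g$ has degree at most $K$ and taps $O(\sqrt T\|g\|)$. It vanishes at $\omega_1,\dots,\omega_{W+1}$ and agrees with the series in degrees below $r$.

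Define $\mathbf k(u)\in\mathbb R^r\subset\ell^2$ by $h_g(\tanh(u/2))=\langle g,\mathbf k(u)\rangle$. If $|u|\le U:=T-3\ln T$, then $1-|\lambda|\ge T^3/K$, so $|\lambda|^r\le e^{-c'T^3}$ for a constant $c'>0$. Consequently,

$$\big\|\mathbf k(u)-(1-\lambda^2)^{-1/2}(1,\lambda,\lambda^2,\dots)\big\|\le e^{-T^2},\qquad|\pi_a(\lambda)|\le e^{-T^2}.\tag{3}$$

**Lemma 2.** *Let $D=\lfloor\frac2{\pi^2}\int_{-U}^UV\rfloor=O(T^2)$. Draw $u_1,\dots,u_D$ independently from $[-U,U]$ with density proportional to $V$. For $\mathbf v(u)=e^{V(u)-|u|}\mathbf k(u)$,*

$$\frac12\,\mathbb E\ln\det\Big(I+\sum_i\mathbf v(u_i)\mathbf v(u_i)^\top\Big)\ge\mathcal I(V)-O(T^2\ln T).$$

*Proof.* Let $\varsigma_j$ be the singular values of the matrix with rows $\mathbf v(u_i)$. Let $\varsigma_j'$ be those obtained when $\mathbf k$ is replaced by its approximation in (3). The two matrices differ by at most $1$ in norm, so $\varsigma_j'\le1+\varsigma_j\le\sqrt{2(1+\varsigma_j^2)}$. Cauchy's identity gives

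$$\det\Big[\frac1{1-\lambda_i\lambda_j}\Big]=\prod_i\frac1{1-\lambda_i^2}\prod_{i<j}\tanh^2\frac{u_i-u_j}2.$$

Also, $(1-\lambda^2)^{-1}=\cosh^2(u/2)\ge e^{|u|}/4$. Writing $\Upsilon(u)=-\ln\tanh(|u|/2)$, we obtain

$$\frac12\sum_j\ln(1+\varsigma_j^2)\ge\sum_iV(u_i)-\sum_{i<j}\Upsilon(u_i-u_j)-3D.$$

The first sum on the right has mean $\frac2{\pi^2}\int_{-U}^UV^2-O(T)$. We have $\int_{\mathbb R}\Upsilon=4\sum_{k\text{ odd}}k^{-2}=\pi^2/2$. By Young's convolution inequality, the second sum has mean at most

$$\frac12\Big(\frac2{\pi^2}\Big)^2\cdot\frac{\pi^2}2\int_{-U}^UV^2=\frac1{\pi^2}\int_{-U}^UV^2.$$

Replacing $U$ by $T$ costs $O(T^2\ln T)$. ∎

**Lemma 3.** *There are $O(T^2)$ measures $\mu_j$ on $[-1,1]$, each with $O(T^2)$ atoms and $\|\mu_j\|\le1$, and numbers $K^{1-L}\le s_j\le R(K+1)$, such that*

$$\sum_j\ln(K^{L-1}s_j)\ge\Gamma/W-O(T^2\ln T).\tag{4}$$

*Moreover, for every $a\in[W]$ and every choice of $\theta_{aj}\in[0,1]$, some $h\in\mathcal P$ satisfies*

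$$\mu_j(h)=s_j\theta_{aj}\ \ \forall j,\qquad h(\omega_{a'})=cK\,\mathbf 1[a'=a]\ \ \forall a'\in[W],\qquad h(1)=0.\tag{5}$$

*Proof.* Apply Lemma 2 with $\alpha=1$ and $E=(L-1)T$, and fix points $u_i$ attaining at least the expectation. Let $\sum_j\varsigma_j\mathbf x_j\mathbf g_j^\top$ be a singular value decomposition of the matrix with rows $\mathbf k(u_i)$. Set

$$\mu_j=D^{-1/2}\sum_i[\mathbf x_j]_i\,\delta_{\lambda_i},\qquad s_j=D^{-1/2}T^{-2}\varsigma_j,$$

and retain the indices with $s_j\ge K^{1-L}$. Rescaling and discarding cost $O(\ln T)$ per index, which gives (4).

We have $\mu_j(h_g)=T^2s_j\langle g,\mathbf g_j\rangle$. Hence (5) holds for

$$h=\pi_a+h_g,\qquad g=T^{-2}\sum_j\big(\theta_{aj}-\mu_j(\pi_a)/s_j\big)\mathbf g_j.$$

By (3), $|\mu_j(\pi_a)|\le s_j$. Thus $\|g\|=O(1/T)$ and $h\in\mathcal P$. Taking $\theta_{aj}=1$ shows that $s_j\le R(K+1)$. ∎

### 4.2 Nonlinear Activation Functions

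All layers of a GNN share one GSO. The nonlinearity nevertheless lets us give each layer its own wiring.

Since $\sigma$ is not linear, there is $\mathbf p\in\mathbb R^2$ such that $\sigma(\mathbf p)$ is not a multiple of $\mathbf p$. Choose $\mathbf q\perp\mathbf p$ with $\langle\mathbf q,\sigma(\mathbf p)\rangle=1$. The function

$$\tau(t)=\langle\mathbf q,\sigma(t\mathbf p)\rangle$$

is continuous and fixes $0$ and $1$. A pair of nodes thus receives a signal along $\mathbf p$ and emits one along the orthogonal direction $\mathbf q$.

A *circuit* has finitely many units on levels $0,\dots,L$, with a single unit $o$ on level $L$. Each hidden unit $w$ has an integer scale $\kappa_w\ge1$. Each edge $vw$ joins consecutive levels and carries a finitely supported measure $\mu_{vw}$ on $[-1,1]$ of total mass zero. Given row vectors $x_v\in\mathbb R^{F_0}$ on level $0$, a unit $w$ on level $\ell$ computes

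$$t_w=\sum_vx_v\,\mu_{vw}(H_\ell),\qquad\text{and, if }\ell<L,\qquad x_w=\kappa_w\tau(t_w/\kappa_w).$$

Measures and $\tau$ are applied entrywise.

**Lemma 4.** *Suppose that $\sum_{vw}\|\mu_{vw}\|\le\max\{1,\|\mathbf p\|,\|\mathbf q\|\}^{-2}$. Then there is a symmetric $\mathcal S$ with $\|\mathcal S\|_2\le1$ such that $\Phi_H(\mathcal S,\mathcal X,o)=\sigma(t_o)$ for all filters and inputs. Here $\mathcal X$ equals $x_v$ at the input units and vanishes elsewhere. The graph has $2\kappa_w^2$ nodes per hidden unit $w$, and one node for every other unit and every atom of every edge.*

*Proof.* Assign each node the level of its unit. The node of an atom receives the level which its edge enters. On the nodes of a hidden unit, define

$$P_w=\kappa_w^{-1}(\mathbf p,\dots,\mathbf p),\qquad Q_w=\kappa_w^{-1}(\mathbf q,\dots,\mathbf q).$$

These vectors are orthogonal, have norms $\|\mathbf p\|$ and $\|\mathbf q\|$, and satisfy $\langle Q_w,\sigma(tP_w)\rangle=\kappa_w\tau(t/\kappa_w)$. For an input $v$, let $Q_v$ be its coordinate vector, and define $P_o$ likewise.

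Let $\mathcal U_\ell$ be spanned by the $Q_v$ of level $\ell-1$, the $P_w$ of level $\ell$, and the atom nodes of level $\ell$. The spaces $\mathcal U_1,\dots,\mathcal U_L$ are mutually orthogonal.

We first define $\mathcal S$ on $\mathcal U_\ell$. For an atom $\beta$ of $\mu_{vw}$ located at $\lambda_\beta$, put $c_\beta=\|P_w\|\|Q_v\|\mu_{vw}(\{\lambda_\beta\})$. Then $\sum_\beta|c_\beta|\le1$. Take an auxiliary space of dimension $\dim\mathcal U_\ell$, with orthonormal basis $e_\beta,e_v,e_w$. Consider the diagonal operator with eigenvalue $\lambda_\beta$ on $e_\beta$ and $0$ on the other basis vectors. Choose $r_v,r_w$ so that

$$\sum_{\beta\text{ leaving }v}\sqrt{|c_\beta|}\,e_\beta+r_ve_v,\qquad\sum_{\beta\text{ entering }w}\operatorname{sign}(c_\beta)\sqrt{|c_\beta|}\,e_\beta+r_we_w$$

are unit vectors. They are orthonormal because each $\mu_{vw}$ has mass zero. Transport the operator to $\mathcal U_\ell$ by an isometry taking them to $Q_v/\|Q_v\|$ and $P_w/\|P_w\|$. For every polynomial $h$, this gives

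$$\langle P_w,h(\mathcal S)Q_v\rangle=\|P_w\|^2\|Q_v\|^2\mu_{vw}(h).\tag{6}$$

Set $\mathcal S=0$ on the orthogonal complement of $\bigoplus_\ell\mathcal U_\ell$.

We claim that, for $\ell<L$, the signal $\mathcal X_\ell$ vanishes above level $\ell$ and satisfies $Q_w^\top\mathcal X_\ell=x_w$ on level $\ell$. This holds for $\ell=0$. Assuming it for $\ell-1$, write

$$\mathcal X_{\ell-1}=\sum_{v\text{ on level }\ell-1}\frac{Q_vx_v}{\|Q_v\|^2}+\mathcal X'.$$

The columns of $\mathcal X'$ vanish above level $\ell-1$ and are orthogonal to these $Q_v$. The space of such vectors contains $\mathcal U_1,\dots,\mathcal U_{\ell-1}$ and is orthogonal to the remaining $\mathcal U_i$, so it is $\mathcal S$-invariant. Thus $\mathcal X'$ contributes nothing on levels $\ell$ and above.

The other term stays in $\mathcal U_\ell$ under filtering. By (6), its filtered value on the nodes of a unit $w$ of level $\ell$ is $P_wt_w$. Applying $\sigma$, which preserves zeros, completes the induction. The same step at $\ell=L$ gives the output. ∎

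### 4.3 Reading All Filters of a Multi-Layer GNN

We say that $(\mathcal S,o)$ *hosts a perceptron of size $N$* if the following holds. There are $d=O(T^2)$ powers of two $N_1,\dots,N_d\ge2$ with product $N$, and a number $Y$ with

$$\max\Big\{T,\ 4\pi\sum_jN_j\Big\}\le Y\le K^L.$$

Let $Z=\prod_j\{0,\dots,N_j-1\}$. There are signals $\mathcal X_{z,b}$ of norm at most one and GNNs $H_y$ such that

$$\Phi_{H_y}(\mathcal S,\mathcal X_{z,b},o)=\sigma(\langle z,y\rangle+b)\qquad\text{for all }z\in Z,\ |b|\le Y,\ y\in[0,2\pi]^d.\tag{7}$$

**Proposition 1.** *Some symmetric $\mathcal S$ with $\|\mathcal S\|_2\le1$ and at most $K^{2L}$ nodes hosts a perceptron with $\ln N\ge\Gamma-O(T^2\ln T)$.*

*Proof.* Identify each $a\in[W]$ with a triple $(\ell,f,f')$, namely the filter from feature $f$ to feature $f'$ in layer $\ell$. Choose filter $a$ as in (5). We then have two kinds of edges into level $\ell$.

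- A *wire* from $f$ to $f'$ of gain $\beta$ carries $\frac\beta{cK}(\delta_{\omega_a}-\delta_1)$. Its matrix $\mu(H_\ell)$ has the single nonzero entry $\beta$, in position $(f,f')$.
- A *$j$-probe* of gain $\beta$ carries $\frac\beta{s_j}(\mu_j-\mu_j(1)\delta_1)$, where $\mu_j(1)$ is the total mass. Its matrix has entries $\beta\theta_{(\ell,f,f')j}$.

Set

$$\gamma=\lfloor KT^{-4}\rfloor_2,\qquad\gamma_j=\lfloor s_jT^{-7}\rfloor_2,\qquad\nu_0=\lfloor T^{-2}\rfloor_2.$$

*Constants.* Create a path on levels $0,\dots,L-1$, using feature $1$ and scale $1$. Its input is $1/2$ and its wires have gains $2,1,\dots,1$, so its hidden units output $1$. A wire from this path adds any constant of size $O(\gamma)$ to any feature of a non-input unit. Such a wire has total variation $O(T^{-4})$.

*Reading one coordinate.* Fix $a=(\ell,f,f')$ and $j$. Create a path to $o$ that uses feature $f$ on level $\ell-1$, feature $f'$ on level $\ell$, and feature $1$ elsewhere. The edge into level $\ell$ is a $j$-probe, and all others are wires. Define amplitudes by $\nu_\ell=\gamma_j\nu_{\ell-1}$ and $\nu_i=\gamma\nu_{i-1}$ for $i\ne\ell$. The input is $\nu_0\zeta$ in the feature used, where $\zeta\in\{0,1\}$, and zero in the other features.

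We arrange that the hidden unit on level $i$ acts by

$$b_i+\nu_it\ \longmapsto\ \tau(b_i)+\rho_i\nu_i\phi_i(t),$$

where $b_i\in[0,1]$, $\rho_i\ge1$, and $\phi_i$ is continuous and fixes $0$ and $1$. If $\nu_i\ge1$, take scale $\nu_i$, with $b_i=0$, $\rho_i=1$ and $\phi_i=\tau$. If $\nu_i<1$, take scale $1$ and split $[0,1]$ into $1/\nu_i$ equal intervals. On one of them, $[b_i,b_i+\nu_i]$, the increment of $\tau$ is some $\rho_i\nu_i\ge\nu_i$. The display then defines $\phi_i$.

Put $\rho_0=1$ and $b_0=b_L=0$. Give the edge into level $i$ the gain $\beta_i=\nu_i/(\rho_{i-1}\nu_{i-1})$, and add the constant $b_i-\beta_i\tau(b_{i-1})$ to the feature used at its endpoint.

For $1\le i<\ell$ we have $\nu_i\ge1$. The unit before the probe therefore outputs exactly $\nu_{\ell-1}\zeta$ in feature $f$, and zero in all others. The probe produces $t=\zeta\theta_{aj}$ in feature $f'$, and the next wire ignores the other features. Hence the path, with its constants, contributes

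$$\nu_L\,\phi_{aj}(\zeta\theta_{aj})=\nu_L\,\zeta\,\phi_{aj}(\theta_{aj}),\qquad\phi_{aj}=\phi_{L-1}\circ\dots\circ\phi_\ell,$$

to $t_o$. For $\ell=L$, the composition is the identity.

*Forming the inner product.* Put $N_{aj}=\nu_L=\nu_0\gamma^{L-1}\gamma_j$, and discard the pairs with $N_{aj}<2$. For each $0\le k<\log_2N_{aj}$, make a copy of the path. Multiply its last gain and last constant by $2\pi2^k/N_{aj}\le\pi$, and feed it the $k$th bit of $z_{aj}$. Together, the copies contribute $z_{aj}\cdot2\pi\phi_{aj}(\theta_{aj})$. By the intermediate value theorem, $\theta_{aj}$ can be chosen so that the second factor is any prescribed $y_{aj}\in[0,2\pi]$.

To supply $b$, add two paths of wires with scales $\nu_0\gamma^i$ and gains $\gamma$, negating the last gain of one of them. Put $Y=\nu_0\gamma^L$. On input $\nu_0t$ with $t\in[0,1]$, they contribute $\pm Y\tau^{\circ(L-1)}(t)$. Thus every $b\in[-Y,Y]$ is attained, independently of $y$.

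*Checking the constraints.* There are $O(T^3)$ edges, each of total variation $O(T^{-4})$, so Lemma 4 applies and gives (7). The squared norm of the input is at most $1/4+O(T^3\nu_0^2)\le1$. The number of nodes is $O(T^3K^{2L-2}+T^5)$. Since $\gamma_j/\gamma=O(T^{-3})$, we have $\sum N_{aj}=O(Y/T)$. Finally, $\ln N_{aj}=\ln(K^{L-1}s_j)-O(\ln T)$, so (4) gives the bound on $N$. ∎

### 4.4 Dimension and Radius Analysis

**Lemma 5.** *There is $\epsilon_\sigma>0$, depending only on $\sigma$, with the following property. Suppose that $(\mathcal S,o)$ hosts a perceptron of size $N$, and $\epsilon<\epsilon_\sigma$. Any model satisfying (2) on the examples $(\mathcal S,\cdot,o)$ has dimension at least $Ne^{-O(T^2)}$. If its features have norm at most one, its squared radius satisfies the same bound.*

*Proof.* A Lipschitz polynomial vanishing at zero is linear, so $\sigma$ is not a polynomial. Its distributional Fourier transform is therefore not supported at the origin. Hence there is a smooth $\hat\psi$, compactly supported in $\mathbb R\setminus\{0\}$, such that the Schwartz function $\psi(x)=\int\hat\psi(t)e^{\mathrm itx}dt$ satisfies $\int\psi\sigma=1$. Set $\epsilon_\sigma=1/(4\|\psi\|_1)$.

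Write $A_y$ and $\varphi_{z,b}$ for the vectors representing (7). Rounding $y$ and $b$ to fine finite grids makes them step functions and keeps the error below $\epsilon_\sigma$. Suppose that $\|A_y\|\le B$ and $\|\varphi_{z,b}\|\le1$. For independent uniform $y$ and $z$, define

$$\Xi=\mathbb E_{y,z}\int_{-Y}^Y\psi(\langle z,y\rangle+b)\,\langle A_y,\varphi_{z,b}\rangle\,db.$$

Since $|\langle z,y\rangle|\le Y/2$ and $Y\to\infty$,

$$|\Xi|\ge1-o(1)-\epsilon_\sigma\|\psi\|_1\ge1/2.$$

For $t$ in the support of $\hat\psi$, cover $[0,2\pi|t|]^d$ by $\lceil|t|\rceil^d$ full periods. Parseval's identity gives

$$\mathbb E_y\big\|\mathbb E_z\,e^{\mathrm it\langle z,y\rangle}\varphi_{z,b}\big\|^2\le\Big(\frac{\lceil|t|\rceil}{|t|}\Big)^d\frac1N\le\frac{C^d}N,$$

where $C$ depends only on $\sigma$. By Cauchy–Schwarz, $|\Xi|\le2Y\|\hat\psi\|_1B\sqrt{C^d/N}$. This proves $B^2\ge Ne^{-O(T^2)}$.

Now suppose instead that the dimension is $p$. Consider $\|A\|_\circ=\max_{z,b}|\langle A,\varphi_{z,b}\rangle|$, modulo its null space. John's theorem supplies a Euclidean norm with $\|A\|_\circ\le\|A\|\le\sqrt p\,\|A\|_\circ$. In the dual norm, the features have length at most one, while $\|A_y\|=O(Y\sqrt p)$. The radius bound now gives $p\ge Ne^{-O(T^2)}$. ∎

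**Theorem 1.** *Under the assumptions of Section 3, fix $0<\epsilon<\epsilon_\sigma$. Both $\ln p_\epsilon$ and $2\ln B_\epsilon$ lie between*

$$\Gamma-O(\ln^2K\,\ln\ln K)\qquad\text{and}\qquad\Gamma+O(\ln^{11/4}K).$$

*The lower bounds hold even for models designed for one known node of one known graph, which has signed weights and at most $K^{2L}$ nodes.*

*Proof.* The lower bounds follow from Proposition 1 and Lemma 5.

For the upper bounds, the spectral theorem gives $\|h(\mathcal S)\|_2\le\max_{[-1,1]}|h|$. Each layer therefore fixes zero and is $O(K)$-Lipschitz in the Frobenius norm. Consequently, $|\Phi_H|\le M=O(K^L)$, and changing one filter by at most $\delta$ on $[-1,1]$ changes the output by $O(\delta K^{L-1})$.

Apply Lemma 1 with $\alpha=1$ and $E=(L-1)T$, and replace the filters one at a time. Every GNN is then uniformly within $O(1/T)\le\epsilon$ of one of $p=|\mathcal N|^W$ GNNs. Take their outputs, divided by $M\sqrt p$, as the coordinates of $\varphi$. Let $A_H$ be $M\sqrt p$ times the appropriate coordinate vector. This model has dimension $p$ and radius $M\sqrt p$. ∎

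**Remark 1.** The features just constructed are GNNs, so robots can evaluate them by local exchanges, with the same parameters on every admissible graph. For a convex Lipschitz loss and $m$ i.i.d. examples, empirical risk minimization over the ball of radius $B$ has expected excess risk $O(\epsilon+B/\sqrt m)$ relative to the best GNN [Bartlett and Mendelson, 2002].

Conversely, suppose that a ball of radius $B$ approximates every GNN within mean absolute error $\epsilon$ under every finitely supported distribution. The minimax theorem gives (2) on each finite set of examples, and weak compactness extends it to all examples. Hence $B\ge B_\epsilon$, so no distribution-free guarantee of this form can use a smaller radius.

## 5 Extensions for the Sine Activation

For the activation used in the convex models of [Cohen and Agmon, 2021], we can dispense with uniform approximation, or with linearity in the parameters.

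**Theorem 2.** *Let $\sigma=\sin$, and let $(\mathcal S,o)$ be as in Proposition 1, with $n$ nodes.*

*(a) Consider a learner that receives $m$ i.i.d. signals, labeled at all nodes by a GNN. Suppose that it outputs a linear combination of the $mn$ corresponding kernel sections, for a kernel chosen without the labels. There is a signal distribution under which expected squared error at most $1/4$ at $o$, for every GNN, requires $m\ge\exp(\Gamma-O(T^2\ln T))$.*

*(b) Let $\Theta\subseteq\mathbb R^p$ be convex. For $s=\pm1$, let $J(A;\mathcal X,s)$ be convex in $A\in\Theta$, with $\max_sJ(A;\mathcal X,s)\ge1$. Suppose that every GNN has some $A\in\Theta$ with $J(A;\mathcal X,s)<1$ whenever its output at $o$ is nonzero and has sign $s$. Then $p\ge\exp(\Gamma/2-O(T^2\ln T))$.*

The condition $\max_sJ\ge1$ holds for any upper bound on the classification error of any predictor.

*Proof.* Restrict $y_j$ to the multiples of $2\pi/N_j$ in $[0,2\pi)$. This leaves $N$ GNNs.

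(a) Let $z$ be uniform and $b=\pi/4$. By orthogonality of characters, the $N$ targets $\sin(\langle z,y\rangle+\pi/4)$ are orthogonal and have squared norm $1/2$. Given the training signals and the kernel, the predictor lies in a space of dimension at most $mn$ that does not depend on $y$. By Bessel's inequality, its squared error, averaged over $y$, is at least $\frac12(1-mn/N)$. Thus $m\ge N/(2n)$.

(b) Put $N_*=\max_jN_j$ and $b=\pi/N_*$. No output vanishes, so we may define the $N\times N$ matrix $\Sigma_{zy}=\operatorname{sign}\sin(\langle z,y\rangle+b)$. Fix $z$. The parameters of the GNNs with $\Sigma_{zy}=1$ and of those with $\Sigma_{zy}=-1$ have disjoint convex hulls, since a common point would have both losses below $1$. An affine function separates them strictly. Hence $\Sigma$ is the sign pattern of a matrix of rank at most $p+1$.

Each entry depends on $\langle z,y\rangle\in\frac{2\pi}{N_*}\mathbb Z$ and changes sign under a shift by $\pi$. Its discrete Fourier expansion therefore has only odd frequencies:

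$$\Sigma_{zy}=\sum_{k\text{ odd},\ 0<k<N_*}c_ke^{\mathrm ik\langle z,y\rangle},\qquad\sum_k|c_k|\le\sqrt{N_*}.$$

Odd multipliers permute each $\mathbb Z_{N_j}$, so each matrix $[e^{\mathrm ik\langle z,y\rangle}]$ has norm $\sqrt N$. By [Forster, 2002], any real matrix with an $N\times N$ sign pattern $\Sigma$ has rank at least $N/\|\Sigma\|_2$. Hence $p+1\ge\sqrt{N/N_*}$, where $N_*\le K^L$. ∎

In contrast with (a), non-convex empirical risk minimization reaches any fixed error from $O(\ln^3K)$ samples. The outputs lie in $[-1,1]$, so this follows from Hoeffding's inequality and a union bound over the net in Theorem 1.

## 6 Robots in a Ring Formation

We now turn to a graph produced by an ordinary visibility rule. The robots stand on a circle, and each sees only its two neighbors.

**Theorem 3.** *Under the assumptions of Section 3, let $L=1$ and fix $0<\epsilon<\epsilon_\sigma$. Restrict the examples to the normalized adjacency matrix $\mathcal S$ of a cycle on $n>2K$ nodes. Then both $\ln p_\epsilon$ and $2\ln B_\epsilon$ equal*

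$$\frac3{8\pi^2}F_0\ln^3K+O(\ln^{11/4}K).$$

*Proof.* The eigenvalues of $\mathcal S$ are $\cos(2\pi k/n)$. For any node $o$ and any $h$ of degree at most $K$, averaging $h^2$ over them is exact quadrature, since $2K<n$. Therefore

$$\|h(\mathcal S)e_o\|^2=\frac1\pi\int_{-1}^1\frac{h(\lambda)^2\,d\lambda}{\sqrt{1-\lambda^2}}=\frac1{2\pi}\int_{\mathbb R}\frac{h(\tanh(u/2))^2}{\cosh(u/2)}\,du.\tag{8}$$

Take $\alpha=3/4$ and $E=0$, so that $\mathcal I(V)=\frac3{8\pi^2}T^3$. By (8), the net of Lemma 1 achieves $\|(h-h')(\mathcal S)e_o\|^2=O(1/T)$. The upper bounds follow as in Theorem 1.

For the lower bounds, define $\mathbf Mg=h_g(\mathcal S)e_o$ on $\mathbb R^r$. Write $\mathbf M=\sum_j\varsigma_j\mathbf x_j\mathbf g_j^\top$, with decreasing singular values. Since $1/\cosh(u/2)\ge e^{-|u|/2}$, (8) shows that the vectors of Lemma 2 satisfy

$$\mathbb E\sum_i\mathbf v(u_i)\mathbf v(u_i)^\top\preceq\frac{3T}{2\pi^2}\int_{-U}^U\mathbf v\mathbf v^\top du\preceq T\,\mathbf M^\top\mathbf M.$$

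Concavity and monotonicity of $\ln\det$ yield

$$\frac12\sum_j\ln(1+T\varsigma_j^2)\ge\mathcal I(V)-O(T^2\ln T).\tag{9}$$

Let $q$ be the number of singular values that are at least $1/K$. The filters $h_g$ with $\|g\|\le1/T$ belong to $\mathcal P$, and their images $\mathbf Mg$ contain a $q$-dimensional ball of radius $1/(KT)$. Lemma 1 with $\alpha=1$ and $E=2T$ covers this ball by $e^{O(T^3)}$ balls of radius $1/(K^2T)$. Comparing volumes gives $K^q\le e^{O(T^3)}$, so $q=O(T^2)$. The remaining singular values contribute $o(1)$ to (9). It follows that $\varsigma_1$ is at least a fixed positive power of $K$. The bound on the taps of $h_g$ gives $\varsigma_1=O(K\sqrt T)$.

Put $Y=\varsigma_1T^{-3}$. For $f\in[F_0]$ and each $j\ge2$ with $\varsigma_j\ge2T^6$, put $N_{fj}=\lfloor\varsigma_jT^{-6}\rfloor_2$. Give feature $f$ the filter $h_{g_f}$ and the input column $\mathcal X^f$, where

$$g_f=T^{-2}\Big(\mathbf g_1+\sum_jy_{fj}\mathbf g_j\Big),\qquad\mathcal X^f=T^2\Big(\frac b{F_0\varsigma_1}\mathbf x_1+\sum_j\frac{z_{fj}}{\varsigma_j}\mathbf x_j\Big).$$

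Both have norm $O(1/T)$, so they are admissible. The preactivation at $o$ is

$$\sum_f\langle\mathbf Mg_f,\mathcal X^f\rangle=\langle z,y\rangle+b.$$

Moreover, $\sum N_{fj}=O(Y/T)$, and (9) gives $\sum\ln N_{fj}\ge F_0\mathcal I(V)-O(T^2\ln T)$. The ring thus hosts a perceptron of the required size, and Lemma 5 applies. ∎

The lower bounds persist for the unnormalized adjacency matrix $2\mathcal S$, the type of GSO used in the flocking experiments of [Cohen and Agmon, 2021]. Indeed, the taps $2^{-k}h_k$ reproduce $h(\mathcal S)$.

## 7 Conclusions and Future Work

For bounded taps, unit-norm signals and normalized symmetric shifts, we determined the leading exponent of the dimension and radius needed to convexify a GNN of fixed architecture. The exponential dependence on the filter order can be reduced to a quasi-polynomial one. A polynomial dependence is impossible, even for one layer on a ring.

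These results are asymptotic in $K$, and our model is not proposed as a practical controller. We have not determined the constant for deep networks on graphs with nonnegative weights, or whether the factor $1/2$ in Theorem 2(b) can be removed. Sharp exponents for unnormalized and time-delayed shifts are also left for future work.

## References

[Aurzada et al., 2013] F. Aurzada, F. Gao, T. Kühn, W. V. Li and Q.-M. Shao. Small deviations for a family of smooth Gaussian processes. *J. Theoret. Probab.*; arXiv:1009.5580.

[Bartlett and Mendelson, 2002] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*.

[Ben-David et al., 2002] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*.

[Cohen and Agmon, 2021] S. Cohen and N. Agmon. Convexified graph neural networks for distributed control in robotic swarms. *IJCAI*.

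[Cohen et al., 2026] S. Cohen, N. Agmon and U. Shaham. Convexified message-passing graph neural networks. *AISTATS*; arXiv:2505.18289.

[Forster, 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*

[Gao et al., 2010] F. Gao, W. V. Li and J. Wellner. How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.*

[Hatami et al., 2020] H. Hatami, K. Hosseini and S. Lovett. Sign rank vs discrepancy. *CCC*.

[Hazan et al., 2017] E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*; arXiv:1711.00946.

[Kamath et al., 2020] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*; arXiv:2003.04180.

[Kolmogorov and Tikhomirov, 1959] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*.

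[Letwin and Sawhney, 2026] B. Letwin and M. Sawhney. On the maxima of Littlewood polynomials on [−1,1]. arXiv:2604.19294.

[Linial et al., 2007] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*.

[Martirosyan et al., 2026] V. A. Martirosyan, D. Malitesta, H. Talbot, J. H. Giraldo and F. D. Malliaros. Generalization bounds for spectral GNNs via Fourier domain analysis. *AISTATS*; arXiv:2604.00918.

[Yehudai and Shamir, 2019] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*.

[Zhang et al., 2017] Y. Zhang, P. Liang and M. J. Wainwright. Convexified convolutional neural networks. *ICML*.
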